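# A Quasi-Polynomial Approximation Scheme for Capacitated Network Design on Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *capacitated network design problem*, each edge of a multigraph has a cost and a capacity, and each pair of vertices has a demand. The task is to buy a cheapest set of edges in which every pair can, on its own, route its demand. Carr, Fleischer, Leung and Phillips approximated this problem by adding knapsack cover inequalities to its linear relaxation. Even on series-parallel graphs, that relaxation can be off by a factor linear in the number of vertices.

We show that on graphs of any fixed treewidth the problem has a deterministic $(1+\epsilon)$-approximation running in quasi-polynomial time. For treewidth $w$ and input length $N$, the running time is $N^{2^{O(w)}\log^3 N/\epsilon}$. The number of demand pairs is unrestricted, and costs, capacities and demands are arbitrary integers written in binary. Every demand is met in full and no edge is duplicated.

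On graphs of fixed treewidth, the scheme also handles general upper bounds on the variables, multi-color network design with a fixed number of colors, directed graphs with symmetric or single-source demands, and costs and capacities on vertices that have no demand.

## 1 Introduction

Pipelines and backbone communication networks are often assembled from a few rings and trunk lines, so that a small number of sites separates one region from the rest. Treewidth is the standard measure of this property. It is natural to ask whether it makes such networks easy to design or reinforce.

An instance of *capacitated network design* consists of a multigraph $G=(V,E)$, nonnegative integer costs $c(e)$ and capacities $u(e)$, and a list of vertex pairs $p$ with positive integer demands $D_p$. A set $S\subseteq V$ *separates* $p$ if it contains exactly one vertex of $p$. Writing $\partial S$ for the edges with exactly one end in $S$, the problem is

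$$
\text{(IP)}\qquad
\begin{array}{lrcl}
\min & \sum_{e\in E}c(e)x(e)\\
\forall p,\ \forall S \text{ separating } p: & \sum_{e\in\partial S}u(e)x(e)&\ge& D_p\\
\forall e\in E: & x(e)&\in&\{0,1\}.
\end{array}
$$

We assume that buying every edge is feasible. With two vertices, (IP) is the minimum knapsack problem. With unit capacities it is survivable network design, and with unit demands as well it is Steiner forest.

Dynamic programming over a tree decomposition meets two obstacles. First, the capacity that a region offers to the rest of the network can take exponentially many values. These cannot simply be rounded, since the last unit of demand may cost more than all the others together. Second, arbitrarily many demand pairs may have one end inside a region and one end outside. The two sides must then coordinate on each such pair.

**1.1 Previous Work.** Carr, Fleischer, Leung and Phillips [5] introduced knapsack cover inequalities for this problem. They obtained a ratio of $\beta(G)+1$, where $\beta(G)$ is the size of a largest bond of the underlying simple graph, and a ratio of $\lfloor\beta(G)/2\rfloor+2$ on series-parallel graphs. The parameter $\beta(G)$ can be linear in $n=|V|$ on those graphs. For a single demand pair there are fully polynomial approximation schemes on outerplanar graphs [5], and on series-parallel graphs when the pair consists of the two defining nodes [16].

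Chakrabarty, Chekuri, Khanna and Korula [6] gave an $O(\log n)$-approximation in general graphs when all pairs have the same demand. They also showed that the knapsack cover relaxation has integrality gap $\Omega(n)$ for a single pair. Their example is series-parallel. In general undirected graphs, one pair already makes the problem hard to approximate within $2^{\log^{1-\delta}n}$ for every fixed $\delta>0$, unless NP has quasi-polynomial algorithms [7]. Further special cases are treated in [12].

For unit capacities, Jain [14] gave a 2-approximation in all graphs. Steiner forest is NP-hard at treewidth three [10], and Bateni, Hajiaghayi and Marx [2] gave a polynomial-time approximation scheme for it at every fixed treewidth. Feldmann and Lampis [9] improved the running time. Chalermsook et al. [8] treated rooted and group problems with small connectivity requirements on such graphs. With arbitrary capacities and many demand pairs, we know of no published constant-factor approximation, even on series-parallel graphs in quasi-polynomial time.

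**1.2 Our results.** We overcome both obstacles at every fixed treewidth.

THEOREM 1.1. *There is a deterministic algorithm that takes $0<\epsilon\le1$ and an instance of (IP) with length $N$ and treewidth $w$, and returns a feasible solution of cost at most $(1+\epsilon)\mathrm{OPT}$ in time $N^{2^{O(w)}\log^3N/\epsilon}$.*

In particular, the problem is not APX-hard at any fixed treewidth unless NP has quasi-polynomial algorithms. We do not obtain a polynomial-time scheme, and we leave its existence open.

The proof measures a solution against *benchmarks*. A benchmark records, approximately in cost, the most capacity that a region can offer across one cut for a given budget. We prove that a slight enlargement of any solution has a short description in terms of benchmarks.

* A cut value of the solution is close to a sum of polylogarithmically many benchmarks, and a cheap augmenting path covers the rounding error (Lemma 2.3).
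* The coordination needed for all demand pairs can be predicted from benchmarks. For each way of cutting the separator, one cheap purchase repairs every wrong prediction (Lemma 2.4).

The benchmarks are themselves computed by running the scheme on smaller regions (Section 3). Section 4 treats related problems.

Several ingredients come from earlier work. Summarizing a region by its cut values is the idea behind mimicking networks [11]. Guessing a coarse description at each level of a balanced recursion is the method of [1, 13] for unsplittable flow on a path and its covering version. Buying a cheap connection in order to remove a choice is the idea of the Steiner forest scheme [2]. That scheme relies on the shortest-path metric, whose role is played here by benchmarks. Capacity scaling and random threshold cuts are standard.

## 2 Splitting the Network

In this section we assume that benchmarks are available, and use them to reduce a problem on one region to problems on its two halves.

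**2.1 Bundles and decomposition trees.** We work in a more general model, which costs nothing in the proofs and gives the results of Section 4.

From now on, each $e\in E$ is a *bundle*: a nonempty set of directed arcs, bought together at cost $c(e)$. Each arc $\alpha$ has a nonnegative integer capacity $u(\alpha)$. Parallel arcs within a bundle are merged. For $F\subseteq E$, let $u_F(S)$ be the total capacity of the arcs of $F$ that leave $S$. The set $F$ is feasible if $u_F(S)\ge D_p$ whenever $S$ separates $p$. The *treewidth* of the instance is that of the graph joining every two vertices touched by a common bundle.

An undirected edge is a bundle of two opposite arcs, so Theorem 1.1 follows from the next statement.

THEOREM 2.1. *The guarantee of Theorem 1.1 holds for instances with bundles.*

We first give each pair its own endpoints. For $p=\{x,y\}$, add two new vertices and join them to $x$ and $y$, respectively, by undirected edges of cost 0 and capacity $D_p$. Move the demand to the new vertices, which we call *terminals*. This preserves the optimum and the treewidth. Each terminal now belongs to one pair and is touched by one bundle, of cost 0.

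Let $U$ be the total capacity. After a polynomial increase, $N$ bounds the numbers of vertices, arcs and pairs, and the bit lengths of $U$, $c(E)$ and the demands.

A tree decomposition of width at most $2w+1$ can be found in time $2^{O(w)}N^{O(1)}$ [15]. A decomposition of width $k$ can be converted into a binary one of width at most $3k+2$ and depth $O(\log N)$ [3, 4]. Assign each bundle to a bag containing its vertices, and hang the bundles of each bag below it in a balanced binary tree. Delete branches without bundles and suppress nodes with one child. The result is a rooted binary tree of height $h=O(\log N)$ whose leaves are the bundles.

For a node $v$ of this tree, let $E_v$ be the bundles below $v$ and let $V_v$ be the vertices they touch. The *boundary* $B_v$ consists of the vertices of $V_v$ that are also touched by a bundle outside $E_v$. Each boundary lies in a bag. Hence there is a number $b=O(w)$ such that $|B_v|\le b$ for all $v$ and each bundle has at most $b^2$ arcs. The root has empty boundary, and no terminal lies in any boundary.

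We repeatedly use the following *replacement principle*, which is immediate from the definition of a boundary. Changing a set $S$ only on $V_L\setminus B_L$ does not change the contribution to $u_F(S)$ of any bundle outside $E_L$. Nor does it change $S\cap B_v$, unless $v$ is a proper descendant of $L$.

Throughout, we set

$$\eta=\frac{\epsilon}{2h},\qquad \delta=\frac{\eta}{2^{3b+3}}.$$

**2.2 Subproblems and benchmarks.** A *condition* at $v$ is one of the following statements about a set $S$:

* the empty condition $*$, which always holds;
* "$s\in S$" or "$s\notin S$", for a terminal $s\in V_v$;
* "$S$ separates $p$", abbreviated $p$, for a pair with both terminals in $V_v$.

For $Y\subseteq B_v$ and a condition $\pi$, define

$$f_v(F,Y,\pi)=\min\{u_{F\cap E_v}(S)\ :\ S\cap B_v=Y,\ S\text{ satisfies }\pi\}.$$

This number lies in $[0,U]$ and is nondecreasing in $F$. We omit $\pi$ when it is $*$.

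A *subproblem* $(v,a)$ is a node together with a table of nonnegative integers $a(Y,\pi)$. A set $F\subseteq E_v$ *solves* it if $f_v(F,Y,\pi)\ge a(Y,\pi)$ for all $Y$ and $\pi$. The original instance is the subproblem at the root with $a(\emptyset,p)=D_p$ and all other entries zero.

The *budgets* are $0,1,2,4,\ldots$, up to the first power of two that is at least $c(E)$.

DEFINITION 2.2. *Given $v$, $Y$, $\pi$ and a budget $z$, an integer $\kappa_v(Y,\pi,z)$ is a* benchmark *if*

(i) *every $F\subseteq E_v$ with $c(F)\le z$ has $f_v(F,Y,\pi)\le\kappa_v(Y,\pi,z)$, and*

(ii) *some $K\subseteq E_v$ with $c(K)\le 2z$ has $f_v(K,Y,\pi)\ge\kappa_v(Y,\pi,z)$.*

Fix one benchmark for each choice of the arguments. There are $2^bN^{O(1)}$ of them.

Given $F$ and a node $L$, let $z_L$ be the least budget that is at least $c(F\cap E_L)$. Then $z_L\le 2c(F\cap E_L)$. For a condition $\pi$ at $L$, take the union, over all $Y\subseteq B_L$, of sets supplied by (ii) for budget $z_L$. We call this union $K\subseteq E_L$ the *$\pi$-reinforcement* of $F$ at $L$. It satisfies

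$$c(K)\le 2^{b+2}c(F\cap E_L),\tag{2.1}$$

$$f_L(F,Y,\pi)\le\kappa_L(Y,\pi,z_L)\le f_L(K,Y,\pi)\quad\text{for all }Y\subseteq B_L.\tag{2.2}$$

Reinforcements are used only in the analysis.

**2.3 Rounding cut values.** Rounding a cut value down may violate a demand, and rounding it up may be expensive. We show that every value can be rounded up cheaply to a member of a short list.

Let $q=2^{b+2}b^2(h+1)/\delta$. Define $\Lambda_v$ to be the set of integers in $[0,U]$ of the form $\sigma-j2^k$, where

* $\sigma$ is a sum of at most $q+1$ benchmarks of $v$ and its descendants, and
* $j$ and $k$ are integers with $0\le j\le 2N$ and $0\le k\le N$.

This list has size $N^{2^{O(b)}h/\delta}$ and can be generated within the same time bound.

LEMMA 2.3. *For every $F\subseteq E_v$ and $Y\subseteq B_v$, there are $g\in\Lambda_v$ and $J\subseteq E_v$ such that $c(J)\le\delta c(F)$ and*

$$f_v(F,Y)\le g\le f_v(F\cup J,Y).$$

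*Proof.* Write $f=f_v(F,Y)$. If $Y=\emptyset$ or $Y=B_v$, then $f=0$, and we take $g=0$ and $J=\emptyset$. If $c(F)=0$, take $g=\kappa_v(Y,*,0)$ and let $J$ be the $*$-reinforcement at $v$. Assume that neither case applies.

Let $\psi$ be an integral maximum flow from $Y$ to $B_v\setminus Y$ on the arcs of $F$. Its value is $f$. Extend it by zero to the other arcs of $E_v$.

For $\Delta\in\{1,2,4,\ldots\}$, define a digraph $H_\Delta$ with arc lengths as follows. For each arc $\alpha=(x,y)$ of a bundle $e\in E_v$:

* if $u(\alpha)-\psi(\alpha)\ge\Delta$, include $\alpha$, with length 0 if $e\in F$ and length $c(e)$ otherwise;
* if $\psi(\alpha)\ge\Delta$, include $(y,x)$ with length 0.

Call $\Delta$ *open* if $H_\Delta$ has a path of length at most $\delta c(F)$ from $Y$ to $B_v\setminus Y$. No $\Delta>U$ is open. Fix the least $\Delta$ that is not open. We claim that some sum $\sigma$ of at most $q+1$ benchmarks of $v$ and its descendants satisfies

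$$f\le\sigma\le f+N(\Delta-1).\tag{2.3}$$

Choose $\theta$ uniformly from $[0,\delta c(F)]$. Let $S$ be the set of vertices at distance at most $\theta$ from $Y$ in $H_\Delta$. Since $\Delta$ is not open, $S\cap B_v=Y$. An arc of $H_\Delta$ with length $\ell$ leaves $S$ with probability at most $\ell/(\delta c(F))$. Arcs of length 0 never leave $S$.

For each node $L$ in the subtree of $v$, let $K_L$ be the $*$-reinforcement of $F$ at $L$. Call $L$ *bad* if some arc of $K_L$ belongs to $H_\Delta$ and leaves $S$. By (2.1), this has probability at most

$$\frac{b^2\,2^{b+2}\,c(F\cap E_L)}{\delta c(F)}.$$

Each bundle lies below at most $h+1$ nodes, so the expected number of bad nodes is at most $q$. Fix $\theta$ for which there are at most $q$.

A leaf $L=\{e\}$ is never bad. If $e\in F$, its arcs have length 0. If $e\notin F$, then $K_L$ has cost 0, and again its arcs have length 0.

Descend from $v$, stopping on each branch at the first node that is not bad. Let $\mathcal P$ be the set of nodes at which we stop. Then $|\mathcal P|\le q+1$, and the sets $E_L$ for $L\in\mathcal P$ partition $E_v$. Put

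$$\sigma=\sum_{L\in\mathcal P}\kappa_L(S\cap B_L,*,z_L).$$

For the lower bound in (2.3), replace $S$ inside each $L\in\mathcal P$ by a set attaining $f_L(F,S\cap B_L)$. The resulting set still meets $B_v$ in $Y$. Together with (2.2), this gives

$$f\le\sum_{L\in\mathcal P}f_L(F,S\cap B_L)\le\sigma.$$

For the upper bound, let $K=F\cup\bigcup_{L\in\mathcal P}K_L$. By (2.2), $\sigma\le u_K(S)$. An arc $\alpha$ of $K$ that leaves $S$ is not in $H_\Delta$: otherwise it would have length 0 or would make a node of $\mathcal P$ bad. Hence $u(\alpha)\le\psi(\alpha)+\Delta-1$. An arc $\alpha$ that enters $S$ has $\psi(\alpha)\le\Delta-1$, since otherwise its reverse would leave $S$ with length 0. The net flow out of $S$ is $f$, and there are at most $N$ arcs. Therefore $u_K(S)\le f+N(\Delta-1)$, which proves (2.3).

If $\Delta=1$, then $\sigma=f$, and we take $g=\sigma$ and $J=\emptyset$.

Otherwise $\Delta/2$ is open. Take a simple path witnessing this, and let $J$ be the bundles outside $F$ that it uses. Then $c(J)\le\delta c(F)$. Augmenting $\psi$ along the path gives $f_v(F\cup J,Y)\ge f+\Delta/2$. By (2.3), subtracting $\Delta/2$ from $\sigma$ at most $2N$ times yields a number $g\in[f,f+\Delta/2)$. This number belongs to $\Lambda_v$. ■

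**2.4 Multicommodity demands.** Fix a subproblem $(v,a)$, where $v$ has children $v_1$ and $v_2$. Let $W=B_{v_1}\cup B_{v_2}$, which contains $B_v$. For $X\subseteq W$, write

$$X_0=X\cap B_v,\qquad X_1=X\cap B_{v_1},\qquad X_2=X\cap B_{v_2}.$$

An *$X$-cut* is a set $S$ with $S\cap W=X$. Thus $F\subseteq E_v$ solves $(v,a)$ exactly when, for all $X$ and $\pi$, every $X$-cut satisfying $\pi$ has $u_F(S)\ge a(X_0,\pi)$.

If $\pi$ mentions no terminal outside $V_{v_i}$, the replacement principle gives

$$\min\{u_F(S): S\text{ is an }X\text{-cut satisfying }\pi\}
=f_{v_i}(F,X_i,\pi)+f_{v_{3-i}}(F,X_{3-i}).\tag{2.4}$$

Such a condition can be passed to child $v_i$ once the last term has been guessed.

The remaining conditions come from *split* pairs $p=\{s_p,t_p\}$, with $s_p\in V_{v_1}$ and $t_p\in V_{v_2}$. The difficulty they cause is visible in Steiner forest. Suppose that two hubs separate the halves, and each of $k$ split pairs may connect through either hub. The halves must then agree on one of $2^k$ assignments.

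Fix $X$ and put $a_p=a(X_0,p)$ for each split pair. For a terminal $x$ of $p$, we say that

* $F$ *keeps $x$ out* if every $X$-cut containing $x$ has $u_F(S)\ge a_p$;
* $F$ *keeps $x$ in* if every $X$-cut not containing $x$ has $u_F(S)\ge a_p$.

A pair is kept out, or kept in, if both of its terminals are. Either property implies that all $X$-cuts separating the pair have capacity at least $a_p$. Both properties survive the addition of bundles.

LEMMA 2.4. *From $(v,a)$, $X$ and the benchmarks of the proper descendants of $v$, one can generate in time $N^{2^{O(b)}h/\delta}$ a family $\mathcal T(X)$ of sets of split pairs with the following property. For every solution $F$ of $(v,a)$, there are $T\in\mathcal T(X)$ and $J\subseteq E_v$ such that*

$$c(J)\le 2^{b+2}\delta\,c(F),$$

*and $F\cup J$ keeps out every pair in $T$ and keeps in every other split pair.*

*Proof.* We first show that $F$ keeps each split pair $p$ in or out. Let $S^*$ be an $X$-cut minimizing $u_F$. If $u_F(S^*)\ge a_p$, both properties hold. Otherwise $S^*$ does not separate $p$. Suppose that it contains neither terminal; the other case is symmetric.

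Let $S$ be an $X$-cut containing $s_p$, and let $S'$ agree with $S$ on $V_{v_1}$ and with $S^*$ elsewhere. Then $S'$ is an $X$-cut separating $p$. By (2.4), $S^*$ minimizes the contribution of each child separately. Hence $u_F(S)\ge u_F(S')\ge a_p$, so $s_p$ is kept out. Exchanging the children shows that $t_p$ is kept out as well.

Next we define $T$. Call a node $L$ in the subtree of $v_1$ *light* if $c(F\cap E_L)\le\delta c(F)$. A *piece* is a light node with no light proper ancestor in that subtree. At most $1/\delta$ nodes of each depth are not light, so there are at most $2h/\delta$ pieces. The only bundle touching $s_p$ has cost 0. Its leaf is therefore light, and $s_p$ lies in $V_L$ for exactly one piece $L=L(p)$.

For a piece $L$ and $Y\subseteq B_L$, let

$$r_L(Y)=\min\{u_{F\setminus E_L}(S): S\text{ is an }X\text{-cut},\ S\cap B_L=Y\},$$

with value $\infty$ if there is no such cut. Suppose $F'\subseteq E_v$ agrees with $F$ outside $E_L$, where $L=L(p)$. By the replacement principle, $F'$ keeps $s_p$ out if and only if

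$$r_L(Y)+f_L(F',Y,s_p\in S)\ge a_p\quad\text{for all }Y\subseteq B_L.\tag{2.5}$$

Let $T$ consist of the split pairs $p$ for which, with $L=L(p)$,

$$a_p-\kappa_L(Y,s_p\in S,z_L)\le r_L(Y)\quad\text{for all }Y\subseteq B_L.\tag{2.6}$$

There are few possibilities for $T$. Fix a piece $L$, its budget $z_L$, and $Y$. The left side of (2.6) is then a known number for each pair with $s_p\in V_L$. Sort these pairs by that number. Whatever $r_L(Y)$ may be, the pairs satisfying the inequality form a prefix, so there are at most $N+1$ possibilities.

We therefore generate $\mathcal T(X)$ by enumerating at most $2h/\delta$ nodes in the subtree of $v_1$, a budget for each, and at most $2^b$ prefixes for each. We intersect the prefixes of each node and take the union over the nodes. This takes the stated time, and the resulting family contains $T$.

It remains to choose $J$. If $F$ keeps $p$ out, then (2.5) and (2.2) imply (2.6), so $p\in T$. Hence $F$ keeps in every split pair outside $T$.

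Call $p\in T$ *misplaced* if $F$ does not keep it out. If no pair is misplaced, take $J=\emptyset$. Otherwise, let $p$ be a misplaced pair with the largest value of $a_p$. Let $J$ be the reinforcement of $F$ at $L(p)$ for the condition "$s_p\in S$". Since $L(p)$ is light, (2.1) gives the required bound on $c(J)$.

By (2.6), (2.2) and (2.5), the set $F\cup J$ keeps $s_p$ out. It also keeps $s_p$ in, because $p$ is misplaced and so $F$ keeps it in. Every $X$-cut either contains $s_p$ or does not. Consequently,

$$u_{F\cup J}(S)\ge a_p\quad\text{for every }X\text{-cut }S.$$

By the choice of $p$, the set $F\cup J$ keeps every misplaced pair out. ■

**2.5 The recursion.** A *guess* for $(v,a)$ consists of

* a number $g_i(Y)\in\Lambda_{v_i}$ for each $i\in\{1,2\}$ and $Y\subseteq B_{v_i}$, and
* a set $T(X)\in\mathcal T(X)$ for each $X\subseteq W$,

such that

$$g_1(X_1)+g_2(X_2)\ge a(X_0,*)\quad\text{for all }X\subseteq W.\tag{2.7}$$

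Since $|W|\le2b$, all guesses can be listed in time

$$Q=N^{2^{O(b)}h/\delta}=N^{2^{O(w)}h^2/\epsilon}.$$

A guess defines subproblems $(v_1,a_1)$ and $(v_2,a_2)$. Here $a_i$ is the entrywise smallest nonnegative table satisfying three rules.

**(R1)** $a_i(Y,*)\ge g_i(Y)$ for every $Y\subseteq B_{v_i}$.

**(R2)** For every $X$, and every condition $\pi\ne*$ that mentions only terminals in $V_{v_i}$,

$$a_i(X_i,\pi)\ge a(X_0,\pi)-g_{3-i}(X_{3-i}).$$

**(R3)** For every $X$ and split pair $p$, let $x$ be the terminal of $p$ in $V_{v_i}$. Let $\pi$ be "$x\in S$" if $p\in T(X)$, and "$x\notin S$" otherwise. Then

$$a_i(X_i,\pi)\ge a(X_0,p)-g_{3-i}(X_{3-i}).$$

LEMMA 2.5. (a) *For any guess, if $F_1$ and $F_2$ solve its two subproblems, then $F_1\cup F_2$ solves $(v,a)$.*

(b) *If $F$ solves $(v,a)$, then for some guess the two subproblems have solutions of total cost at most $(1+\eta)c(F)$.*

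*Proof.* (a) Let $S$ be an $X$-cut. By (R1), $u_{F_i}(S)\ge g_i(X_i)$ for both $i$. The requirement for the condition $*$ follows from (2.7).

If $S$ satisfies a condition $\pi$ covered by (R2) for child $v_i$, then $u_{F_i}(S)\ge a(X_0,\pi)-g_{3-i}(X_{3-i})$. The other child supplies the difference.

Finally, suppose that $S$ separates a split pair $p$. One terminal is in $S$ and the other is not. Whether or not $p\in T(X)$, the cut $S$ therefore satisfies the condition of (R3) for one of the two children. The same calculation gives $u_{F_1\cup F_2}(S)\ge a(X_0,p)$.

(b) Apply Lemma 2.4 to $F$ for every $X\subseteq W$. This supplies the sets $T(X)$. Let $F'$ be the union of $F$ and all the resulting sets $J$. Then

$$c(F')\le(1+2^{2b}2^{b+2}\delta)\,c(F)=(1+\eta/2)\,c(F).$$

Next apply Lemma 2.3 to $F'\cap E_{v_i}$, for both $i$ and every $Y\subseteq B_{v_i}$. This supplies the numbers $g_i(Y)$. Adding all the resulting sets to $F'$ gives a set $F''$ with

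$$f_{v_i}(F',Y)\le g_i(Y)\le f_{v_i}(F'',Y)\tag{2.8}$$

and

$$c(F'')\le(1+2^b\delta)\,c(F')\le(1+\eta)\,c(F).$$

Since $F'$ solves $(v,a)$, equation (2.4) and the left inequality of (2.8) give (2.7). We have therefore constructed a guess.

We check that $F''\cap E_{v_i}$ meets every bound imposed on $a_i$. The right inequality of (2.8) handles (R1).

Each bound in (R2) or (R3) has the form $A-g_{3-i}(X_{3-i})$ for some condition $\pi$. In both cases, every $X$-cut satisfying $\pi$ has $u_{F'}(S)\ge A$. For (R2), this holds because $F'$ solves $(v,a)$. For (R3), it is the conclusion of Lemma 2.4. By (2.4) and (2.8),

$$f_{v_i}(F'',X_i,\pi)\ge f_{v_i}(F',X_i,\pi)\ge A-f_{v_{3-i}}(F',X_{3-i})\ge A-g_{3-i}(X_{3-i}).$$

This proves (b). ■

The procedure $\mathrm{Solve}(v,a)$ works as follows. At a leaf $\{e\}$, it tests $\emptyset$ and $\{e\}$ by minimum cut computations and returns a cheapest solution. At an internal node, it lists all guesses and calls itself on the two subproblems of each. Among the guesses for which both calls succeed, it returns the cheapest union. If it finds no solution, it reports failure.

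THEOREM 2.6. *Given benchmarks for the proper descendants of $v$, the procedure $\mathrm{Solve}(v,a)$ returns a solution of $(v,a)$ whenever one exists, and fails otherwise. The cost is at most $1+\epsilon$ times the optimum. If the entries of $a$ have $O(N)$ bits, the running time is $N^{2^{O(w)}h^3/\epsilon}$.*

*Proof.* By Lemma 2.5(a), anything returned is a solution. By Lemma 2.5(b) and induction, a solvable subproblem at height $j$ is solved within a factor $(1+\eta)^j$. This is at most $\exp(\epsilon/2)\le1+\epsilon$.

Each call makes at most $2Q$ further calls, and the depth of the recursion is at most $h$. Tables have $2^bN^{O(1)}$ entries. No entry of a child's table exceeds both $U$ and the largest entry of its parent's table. The total time is therefore $Q^{O(h)}$. ■

## 3 Computing the Benchmarks Efficiently

Finding the exact maximum capacity for a given budget is a knapsack problem, even on two vertices. Definition 2.2 allows a factor of 2 in cost, and this lets us use Theorem 2.6 itself. There is no circularity, since $\mathrm{Solve}$ at $v$ needs benchmarks only strictly below $v$.

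LEMMA 3.1. *A full set of benchmarks can be computed in time $N^{2^{O(w)}h^3/\epsilon}$.*

*Proof.* Process the nodes from the leaves upward. Fix $v$, $Y$, $\pi$ and $z$. For an integer $k\ge0$, let $a^k$ be the table with $a^k(Y,\pi)=k$ and all other entries zero. Call $k$ *affordable* if $\mathrm{Solve}(v,a^k)$ returns a solution of cost at most $2z$.

The value 0 is affordable, because its optimum cost is 0. The value $U+1$ is not affordable. Run a binary search that maintains an affordable lower endpoint and an unaffordable upper endpoint. After $O(N)$ calls, it finds an affordable $k$ such that $k+1$ is not affordable. This does not require affordability to be monotone.

Set $\kappa_v(Y,\pi,z)=k$. The solution returned for $a^k$ proves (ii). If (i) failed, then $(v,a^{k+1})$ would have a solution of cost at most $z$. Since $1+\epsilon\le2$, Theorem 2.6 would make $k+1$ affordable, a contradiction.

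There are $2^bN^{O(1)}$ benchmarks, so the time bound follows. ■

*Proof of Theorem 2.1.* Build the tree of Section 2.1, compute the benchmarks by Lemma 3.1, and run $\mathrm{Solve}$ on the root subproblem. Since $h=O(\log N)$, Theorem 2.6 gives the stated cost and running time. ■

## 4 Other Network Design Problems

Bundles allow us to treat two further problems from [5], as well as directed and vertex-capacitated networks.

COROLLARY 4.1. *On graphs of any fixed treewidth, each of the following problems has a quasi-polynomial approximation scheme that meets all demands in full.*

(a) *Capacitated network design in which edge $e$ may be bought up to $\ell(e)$ times, where $\ell(e)$ is written in binary or is infinite.*

(b) *Multi-color network design with a fixed number $k$ of colors. Here each edge has a capacity in each color, and each demand specifies the color it uses.*

(c) *Capacitated network design in a directed graph, provided that either every pair has the same demand in both directions or all demands have a common source. Treewidth refers to the underlying undirected graph.*

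(d) *Undirected capacitated network design in which each vertex outside the demand pairs also has a cost and a limit on the flow through it.*

*Proof.* Each part reduces to Theorem 2.1.

(a) We may assume $\ell(e)\le\max_pD_p$. Let $j$ be the largest integer with $2^j-1\le\ell(e)$. Replace $e$ by parallel edges representing $1,2,\ldots,2^{j-1}$ and $\ell(e)-(2^j-1)$ copies. Their subset sums are exactly $0,1,\ldots,\ell(e)$.

(b) Make one copy of the vertex set for each color, and place each demand in the copy for its color. An original edge becomes one bundle containing all its colored copies. The treewidth is at most $k(w+1)-1$.

(c) Make each arc a bundle. Symmetric demands are then exactly the requirement of Section 2.1.

For a common source $r$, add a free arc of capacity $\max_pD_p$ from every sink to $r$, and make the demands symmetric. The new arcs satisfy every cut that contains a sink but not $r$. They contribute nothing to cuts containing $r$. The treewidth increases by at most one.

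(d) Split each vertex $x$ outside the demand pairs into $x^-$ and $x^+$. Join them by an arc $(x^-,x^+)$ with the cost and capacity of $x$. For the other vertices, put $x^-=x^+=x$. An edge $xy$ becomes the bundle $\{(x^+,y^-),(y^+,x^-)\}$. After opposite flows on an edge are canceled, flows in this digraph correspond to flows in the original graph that respect the vertex limits. The treewidth is at most $2w+1$. ■

The $(\beta(G)+1)$-approximation for multi-color network design in [5] requires all colors to order the edge capacities consistently. Part (b) needs no such assumption.
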